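# The Optimal Cost of Progressive Training Through the Framework of Schur Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Progressive Training (RPT), due to Szlendak, Gasanov and Richtárik, minimizes a matrix-smooth function while evaluating only the first few blocks of each gradient. We determine the optimal dimension-free cost of this task, up to absolute constants, for strongly convex, convex and nonconvex objectives. It is governed by the largest eigenvalues $L=s_1\ge\dots\ge s_B$ of the successive Schur complements of the smoothness matrix. Our method keeps the guarantee of gradient descent while evaluating block $b$ with probability $s_b/L$, and that of Nesterov's method while evaluating it with probability $\sqrt{s_b/L}$. Its cost constant never exceeds that of optimally tuned RPT, and its cost can be arbitrarily smaller than the bounds for accelerated coordinate descent. Matching lower bounds hold for all randomized progressive algorithms. Finally, we give deterministic variants that lose only a subpolynomial factor.

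## 1 Introduction

Full gradients of large models are expensive, so many training methods work with a part of the gradient at a time. Progressive Training (PT) (Karras et al., 2018) splits the parameters into blocks, $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_B}$. Each iteration evaluates and updates only the first few blocks. We call their number the *depth* of the iteration.

Szlendak et al. (2023) draw the depth at random. Their method, RPT, includes block $b$ with probability $p_b$, where $1=p_1\ge\dots\ge p_B>0$, and rescales that block of the gradient by $1/p_b$. Let $\mathbf P$ be the diagonal matrix with $p_b$ on block $b$, let $\mathbf L$ be the smoothness matrix, and let block $b$ cost $c_b>0$, with $\sum_bc_b=1$. They prove that in all three regimes the total cost of RPT is proportional to

$$c(\mathbf P)=L_{\mathbf P}\sum_bp_bc_b,\qquad L_{\mathbf P}=\lambda_{\max}(\mathbf P^{-1/2}\mathbf L\mathbf P^{-1/2}).$$

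For a suitable order and suitable probabilities they obtain $c(\mathbf P)\le\min\{L,(\sum_b\sqrt{L_bc_b})^2\}$. Here $L=\lambda_{\max}(\mathbf L)$, and $L_b$ is the largest eigenvalue of the $b$th diagonal block of $\mathbf L$.

We ask for the least cost attainable by *any* method that evaluates prefixes of gradients. Through the off-diagonal part of $\mathbf L$, the evaluated blocks partly predict the remaining ones. We show that a method needs to pay only for the part that they do not predict.

### 1.1 Existing literature

Coordinate descent with importance sampling has cost constant $\sum_bc_bL_b$ (Nesterov, 2012). Its accelerated version has cost constant $\sum_bc_b\sqrt{L_b}$ (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). Hanzely and Richtárik (2019) accelerate arbitrary samplings, and Gruntkowska et al. (2025) extend RPT to non-Euclidean and stochastic updates. In the Euclidean setting, the block constants of these two papers are at least $L_b$, so their bounds do not fall below the corresponding sum.

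Other methods use the whole matrix $\mathbf L$. Qu et al. (2016) invert its sampled principal submatrices, and Tu et al. (2017) accelerate such steps. Appendix B shows that the latter bound can be arbitrarily far from optimal. Safaryan et al. (2021) sparsify $\mathbf L^{-1/2}\nabla f$, which saves communication but in general needs the full gradient. We borrow their idea of whitening the gradient, with a triangular factor in place of $\mathbf L^{1/2}$.

Among deterministic methods, the closest is that of Kovalev et al. (2022), which separates the accelerated complexities of two blocks.

### 1.2 Our contributions and organization of the paper

- In Sections 2 and 3 we introduce the constants $s_b$, construct sketches with the smallest possible sampling probabilities, and use them to define Schur Progressive Training (SPT).
- In Section 4 we bound the cost of SPT and prove matching lower bounds. We also show that, in a suitable order of the blocks, its bound exceeds that of accelerated coordinate descent by at most a factor $O(\sqrt{\log d})$. In the other direction, the gain can be unbounded.
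- In Section 5 we give deterministic methods that keep the unevaluated blocks frozen, as PT does. For equal costs they are optimal up to a factor $B^{o(1)}$.

The table lists total costs up to absolute constants. The first row omits a factor $\log(R^2/\varepsilon)$.

| Regime | RPT | Single-block sampling | SPT and lower bound |
|---|---|---|---|
| Strongly convex | $c(\mathbf P)/\mu$ | $\sum_bc_b\sqrt{L_b/\mu}$ | $\sum_bc_b\sqrt{s_b/\mu}$ |
| Convex | $c(\mathbf P)R^2/\varepsilon$ | $R\sum_bc_b\sqrt{L_b/\varepsilon}$ | $R\sum_bc_b\sqrt{s_b/\varepsilon}$ |
| Nonconvex | $c(\mathbf P)\delta/\varepsilon$ | $\delta\sum_bc_bL_b/\varepsilon$ | $\delta\sum_bc_bs_b/\varepsilon$ |

### 1.3 Assumptions

Throughout, $f$ is $\mathbf L$-smooth for a known matrix $\mathbf L\succ0$:

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12(x-y)^\top\mathbf L(x-y)\quad\text{for all }x,y.$$

We use the three regimes and error measures of Szlendak et al. (2023).

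- **Strongly convex:** $f$ is $\mu$-strongly convex, $\|x^0-x^*\|\le R$, and the error is $\|x-x^*\|^2$.
- **Convex:** $f$ is convex with a minimizer $x^*$, $\|x^0-x^*\|\le R$, and the error is $f(x)-f(x^*)$.
- **Nonconvex:** $f(x^0)-\inf f\le\delta$, and the error is $\|\nabla f(x)\|^2$.

The goal is expected error at most $\varepsilon$. In the first regime we assume $\varepsilon<R^2$.

## 2 New Analysis of Progressive Sketches

### 2.1 Progressive algorithms

A *read* of block $b$ at $x$ returns $\nabla_bf(x)$.

**Definition 1.** An algorithm is *progressive* if it accesses $f$ only through reads, and every read of a block $b>1$ directly follows a read of block $b-1$ at the same point. Its query points, depths and output may be arbitrary randomized functions of the past.

Let $\mathcal T_b$ be the subspace of vectors that vanish on blocks $1,\dots,b-1$, so that $\mathcal T_{B+1}=\{0\}$. If a matrix $\mathbf D$ vanishes on $\mathcal T_{b+1}$, then $\mathbf D\nabla f(x)$ can be computed at depth $b$.

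### 2.2 Key quantities: $s_b$

**Definition 2.** For $b=1,\dots,B+1$, let

$$s_b=\max\{\|g\|^2:\ g\in\mathcal T_b,\ g^\top\mathbf L^{-1}g\le1\}.$$

Thus $s_{B+1}=0$. For $b\le B$, the block inversion formula shows that $s_b$ is the largest eigenvalue of the Schur complement of the first $b-1$ blocks in $\mathbf L$.

**Lemma 1.** We have $L=s_1\ge\dots\ge s_B\ge\lambda_{\min}(\mathbf L)$. For each $b\le B$ there is a unit vector $u_b\in\mathcal T_b$ with $s_bu_bu_b^\top\preceq\mathbf L$. Moreover, $s_b\le L_{\mathbf P}p_b$ for every choice of RPT probabilities.

### 2.3 Optimal sketches

Our construction rests on the next lemma. Its proof eliminates one subspace at a time, in the spirit of the completion arguments for Arveson's distance formula (Arveson, 1975; Parrott, 1978).

**Lemma 2.** Let $\mathcal W_1\supseteq\dots\supseteq\mathcal W_{B+1}$ be subspaces of a Euclidean space, and let $m_1\ge\dots\ge m_{B+1}=0$. Let $Q$ be a quadratic form with $Q(w)\le m_b\|w\|^2$ on $\mathcal W_b$ for every $b$. Then there are linear maps $\mathbf R_b:\mathcal W_1\to\mathcal W_{b+1}$, equal to the identity on $\mathcal W_{b+1}$, such that

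$$\sum_{b=1}^B(m_b-m_{b+1})\|\mathbf R_bw\|^2\le m_1\|w\|^2-Q(w)\quad\text{for all }w\in\mathcal W_1.$$

Two choices of $Q$ give the two sketches we need.

**Lemma 3.** Let $\alpha\in\{1,\frac12\}$, and let the random depth $i\in\{1,\dots,B\}$ satisfy $\Pr(i\ge b)=(s_b/L)^\alpha$. One can compute from $\mathbf L$ and $\alpha$ matrices $\mathbf D_b,\mathbf C_b$ that vanish on $\mathcal T_{b+1}$ and have the following properties. For any $y$, put $x^+=y-\mathbf D_i\nabla f(y)$ and $g=\mathbf C_i\nabla f(y)$.

(a) If $\alpha=1$, then $\mathbb Ef(x^+)\le f(y)-\frac1{2L}\|\nabla f(y)\|^2$. The matrices $\mathbf C_b$ are not used.

(b) If $\alpha=\frac12$, then $\mathbb Eg=\nabla f(y)$ and $\mathbb Ef(x^+)\le f(y)-\frac1{2L}\mathbb E\|g\|^2$.

None of these probabilities can be decreased; see Appendix B.

We also need the acceleration argument of Nesterov (1983), in a randomized form like those of Allen-Zhu et al. (2016) and Nesterov and Stich (2017).

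**Lemma 4.** Let $\Phi$ have a minimizer $x^*$. Suppose that a possibly random step maps each $y$ to a pair $(x^+,g)$ with

$$\mathbb E\Big[\Phi(x^+)+\frac{\|g\|^2}{2\beta}+\langle g,u-y\rangle\Big]\le\Phi(u)\quad\text{for all }u.\tag{1}$$

Starting from $z^0=x^0$, set

$$y^t=\frac{tx^t+2z^t}{t+2},\qquad(x^{t+1},g^t)=\mathrm{step}(y^t),\qquad z^{t+1}=z^t-\frac{t+1}{2\beta}g^t.$$

Then $\mathbb E\Phi(x^T)-\Phi(x^*)\le2\beta\|x^0-x^*\|^2/T^2$.

## 3 Schur Progressive Training (SPT)

### 3.1 SPT

> **Algorithm 1: Schur Progressive Training**
>
> **Input:** $x^0=z^0$, an exponent $\alpha\in\{1,\frac12\}$, and the matrices of Lemma 3.
>
> For $t=0,\dots,T-1$:
> 1. Draw a fresh depth $i$ with $\Pr(i\ge b)=(s_b/L)^\alpha$.
> 2. If $\alpha=1$, set $y^t=x^t$. Otherwise set $y^t=(tx^t+2z^t)/(t+2)$.
> 3. Read blocks $1,\dots,i$ at $y^t$ and set $x^{t+1}=y^t-\mathbf D_i\nabla f(y^t)$.
> 4. If $\alpha=\frac12$, set $z^{t+1}=z^t-\frac{t+1}{2L}\mathbf C_i\nabla f(y^t)$.

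**Remark 1.** Any matrix that dominates $\mathbf L$ may be used in its place. With the diagonal majorant $L_{\mathbf P}\mathbf P$ and $\alpha=1$, Algorithm 1 is exactly RPT with stepsize $1/L_{\mathbf P}$.

### 3.2 Convergence results

SPT has the iteration guarantees of the corresponding full-gradient methods.

**Theorem 1.** Let $f$ be $\mu$-strongly convex. Run SPT with $\alpha=\frac12$ and restart it from its last iterate every $\lceil4\sqrt{L/\mu}\rceil$ iterations. The point $x$ obtained after $k$ rounds satisfies

$$\mathbb E\|x-x^*\|^2\le4^{-k}\|x^0-x^*\|^2.$$

**Theorem 2.** Let $f$ be convex with a minimizer $x^*$. For $\alpha=\frac12$,

$$\mathbb Ef(x^T)-f(x^*)\le\frac{2L\|x^0-x^*\|^2}{T^2}.$$

**Theorem 3.** Let $f(x^0)-\inf f\le\delta$. For $\alpha=1$ and $\hat x$ drawn uniformly from $x^0,\dots,x^{T-1}$,

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\delta}{T}.$$

## 4 Analysis of SPT

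### 4.1 Cost model

A run that reads block $b$ a total of $N_b$ times costs $\sum_bc_bN_b$. For RPT this is the cost of Szlendak et al. (2023). As usual in oracle complexity, arithmetic with known matrices is not charged. SPT may move blocks that it has not read; Section 5 covers the model in which moving a block is charged as well.

Define

$$\Gamma_\alpha=\sum_bc_bs_b^\alpha.$$

One iteration of SPT has expected cost $\Gamma_\alpha/L^\alpha\le1$. Theorems 1–3, Jensen's inequality and Lemma 1 therefore give the following.

**Corollary 1.** In the strongly convex, convex and nonconvex regimes respectively, SPT reaches expected error $\varepsilon$ at expected cost at most

$$\frac{5\Gamma_{1/2}}{\sqrt\mu}\Big\lceil\log_4\frac{R^2}\varepsilon\Big\rceil,\qquad\Gamma_{1/2}R\sqrt{\frac2\varepsilon}+1,\qquad\frac{2\Gamma_1\delta}\varepsilon+1.$$

For every order of the blocks, $\Gamma_{1/2}^2\le\Gamma_1\le\inf_{\mathbf P}c(\mathbf P)$.

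### 4.2 Lower bounds

Cutting-plane methods beat these rates in a fixed dimension, so a lower bound must let the dimension grow. We take the variable in $\mathbb R^{d\times n}$, with the Frobenius norm, blocks of rows, and smoothness matrix $\mathbf L\otimes\mathbf I_n$. This leaves $s_b$, $L_b$ and $c(\mathbf P)$ unchanged.

**Theorem 4.** There is an absolute constant $a>0$ with the following property. Fix any $\mathbf L\succ0$, any costs, and the parameters of one regime. In the strongly convex regime, assume $2\mu\le\lambda_{\min}(\mathbf L)$ and $64\varepsilon\le R^2$.

For all large $n$, every progressive algorithm that has expected error at most $\varepsilon$ on all $(\mathbf L\otimes\mathbf I_n)$-smooth functions of the regime has, on one of them, expected cost at least, respectively,

$$\frac{\Gamma_{1/2}}{17\sqrt\mu}\ln\frac{R^2}{64\varepsilon},\qquad\frac{\Gamma_{1/2}R}{320\sqrt\varepsilon}-\frac12,\qquad\frac{a\,\Gamma_1\delta}\varepsilon-\frac12.$$

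### 4.3 Choosing the order of the blocks

By Corollary 1 and Theorem 4, an order that minimizes $\Gamma_\alpha$ is optimal up to constants. Theorem 4 does not cover methods that read arbitrary subsets of blocks. A suitable order nevertheless competes with accelerated coordinate descent on every instance.

**Proposition 1.** For every $\mathbf L$ and all costs, some order of the blocks satisfies

$$\Gamma_{1/2}\le46\sqrt{\ln(4d)}\,\sum_bc_b\sqrt{L_b}.$$

## 5 Deterministic Progressive Training

Call a progressive algorithm *freezing* if, after a query of depth $b$, its next query point or output differs from the current point only in the first $b$ blocks. PT and RPT are freezing. A freezing algorithm has paid for every block that it moves.

**Theorem 5.** Let $\omega=\exp\big(C\sqrt{\ln(e/c_1)}\big)$ for a sufficiently large absolute constant $C$, and let

$$\Gamma'=\min\Big\{\inf_{\mathbf P}c(\mathbf P),\ 4\log_2(2/c_1)\,\Gamma_1\Big\}.$$

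In the three regimes respectively, deterministic freezing algorithms reach error $\varepsilon$ at cost at most

$$\frac{\omega\Gamma_{1/2}}{\sqrt\mu}\Big\lceil\log_4\frac{R^2}\varepsilon\Big\rceil,\qquad\omega\Big(\frac{\Gamma_{1/2}R}{\sqrt\varepsilon}+1\Big),\qquad\frac{2\Gamma'\delta}\varepsilon+1.$$

In the first two regimes, the sequence of depths is fixed in advance.

For equal costs, $\omega=B^{o(1)}$. We do not know whether the factors $\omega$ and $\log(2/c_1)$ are necessary.

## Appendix A: Proofs

Let $\mathbf L=\mathbf G\mathbf G^\top$ be the Cholesky factorization. Since $\mathbf G$ is lower triangular and invertible, $\mathbf G\mathcal T_b=\mathcal T_b$. Substituting $g=\mathbf G\xi$ in Definition 2 gives

$$s_b=\max\{\|\mathbf G\xi\|^2:\ \xi\in\mathcal T_b,\ \|\xi\|\le1\}.\tag{2}$$

For $\xi=\mathbf G^{-1}\nabla f(y)$ and any $v$, smoothness gives

$$f(y-\mathbf G^{-\top}v)\le f(y)-\tfrac12\|\xi\|^2+\tfrac12\|\xi-v\|^2.\tag{3}$$

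### A.1 Proof of Lemma 1

The chain of inequalities follows from (2), because $\mathbf G^\top\mathbf G$ and $\mathbf L$ have the same eigenvalues. Write the maximizer in Definition 2 as $g=\sqrt{s_b}\,u_b$. The constraint $g^\top\mathbf L^{-1}g\le1$ is equivalent to $gg^\top\preceq\mathbf L$. Finally, $\mathbf L\preceq L_{\mathbf P}\mathbf P$ gives

$$s_b\le u_b^\top\mathbf Lu_b\le L_{\mathbf P}\,u_b^\top\mathbf Pu_b\le L_{\mathbf P}p_b.\qquad\square$$

### A.2 Proof of Lemma 2

The form $q_b(w)=m_b\|w\|^2-Q(w)$ is positive semidefinite on $\mathcal W_b$. Write $w\in\mathcal W_b$ as $w'+w''$, with $w'\perp\mathcal W_{b+1}$ and $w''\in\mathcal W_{b+1}$. Let

$$\begin{pmatrix}\mathbf X&\mathbf Y^\top\\\mathbf Y&\mathbf Z\end{pmatrix}\succeq0$$

be the matrix of $q_b$ in this splitting. Semidefiniteness implies $\operatorname{range}\mathbf Y\subseteq\operatorname{range}\mathbf Z$ and $\mathbf X\succeq\mathbf Y^\top\mathbf Z^\dagger\mathbf Y$.

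Define $\Pi_b:\mathcal W_b\to\mathcal W_{b+1}$ by $\Pi_bw=w''+\mathbf Z^\dagger\mathbf Yw'$. This map is the identity on $\mathcal W_{b+1}$, and

$$q_b(w)-q_b(\Pi_bw)=w'^\top(\mathbf X-\mathbf Y^\top\mathbf Z^\dagger\mathbf Y)w'\ge0.$$

Put $\mathbf R_0=\mathbf I$ and $\mathbf R_b=\Pi_b\mathbf R_{b-1}$. Then $\mathbf R_b$ is the identity on $\mathcal W_{b+1}$, and

$$q_b(\mathbf R_{b-1}w)\ge q_b(\mathbf R_bw)=q_{b+1}(\mathbf R_bw)+(m_b-m_{b+1})\|\mathbf R_bw\|^2.$$

Sum over $b$ and use $q_{B+1}\ge0$ on $\mathcal W_{B+1}$. $\square$

### A.3 Proof of Lemma 3

In both parts we take $m_b=s_b^\alpha$, so that $\Pr(i=b)=(m_b-m_{b+1})/m_1$.

(a) By (2), Lemma 2 applies to $\mathcal W_b=\mathcal T_b$ and $Q(\xi)=\|\mathbf G\xi\|^2$. The matrices $\mathbf V_b=\mathbf I-\mathbf R_b$ vanish on $\mathcal T_{b+1}$ and satisfy

$$\mathbb E\|\xi-\mathbf V_i\xi\|^2\le\|\xi\|^2-\|\mathbf G\xi\|^2/L.$$

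Set $\mathbf D_b=\mathbf G^{-\top}\mathbf V_b\mathbf G^{-1}$ and apply (3) with $v=\mathbf V_i\xi$.

(b) Take $\mathcal W_b=\mathbb R^d\times\mathcal T_b$ and $Q(\zeta,\xi)=2\langle\zeta,\mathbf G\xi\rangle$. By (2), $Q\le\sqrt{s_b}(\|\zeta\|^2+\|\xi\|^2)$ on $\mathcal W_b$, so Lemma 2 applies.

The map $\mathbf I-\mathbf R_b$ vanishes on $\mathbb R^d\times\mathcal T_{b+1}$. It therefore has the form $(\zeta,\xi)\mapsto(\mathbf U_b\xi,\mathbf V_b\xi)$, where $\mathbf U_b$ and $\mathbf V_b$ vanish on $\mathcal T_{b+1}$. Hence, for all $\zeta$ and $\xi$,

$$\mathbb E\|\zeta-\mathbf U_i\xi\|^2+\mathbb E\|\xi-\mathbf V_i\xi\|^2\le\|\zeta\|^2+\|\xi\|^2-\frac2{\sqrt L}\langle\zeta,\mathbf G\xi\rangle.$$

The terms $\|\zeta\|^2$ cancel. What remains is affine in $\zeta$ and holds for every $\zeta$, so its linear part must vanish. Thus

$$\mathbb E\mathbf U_i\xi=\mathbf G\xi/\sqrt L,\qquad\mathbb E\|\mathbf U_i\xi\|^2\le\|\xi\|^2-\mathbb E\|\xi-\mathbf V_i\xi\|^2.$$

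Set $\mathbf C_b=\sqrt L\,\mathbf U_b\mathbf G^{-1}$ and $\mathbf D_b=\mathbf G^{-\top}\mathbf V_b\mathbf G^{-1}$, and apply (3). $\square$

### A.4 Proofs of Lemma 4 and Theorems 1–3

Let $A_t=t(t+1)/(4\beta)$ and $a_t=(t+1)/(2\beta)$. Then

$$A_{t+1}=A_t+a_t\ge\beta a_t^2,\qquad A_{t+1}y^t=A_tx^t+a_tz^t.$$

Condition on the past. Add $A_t$ times (1) at $u=x^t$ to $a_t$ times (1) at $u=x^*$. This gives

$$\mathbb E\Big[A_{t+1}\Phi(x^{t+1})+\frac{a_t^2}2\|g^t\|^2+a_t\langle g^t,x^*-z^t\rangle\Big]\le A_t\Phi(x^t)+a_t\Phi(x^*).$$

The last two terms in the bracket sum to $\frac12\|z^{t+1}-x^*\|^2-\frac12\|z^t-x^*\|^2$. So $A_t(\Phi(x^t)-\Phi(x^*))+\frac12\|z^t-x^*\|^2$ does not increase in expectation. This proves Lemma 4.

Lemma 3(b) and convexity give (1) with $\Phi=f$ and $\beta=L$, which proves Theorem 2. Under strong convexity it follows that

$$\mathbb E\|x^T-x^*\|^2\le\frac{4L}{\mu T^2}\|x^0-x^*\|^2,$$

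which proves Theorem 1. Summing Lemma 3(a) over $t$ proves Theorem 3. $\square$

### A.5 Proof of Theorem 4

We hide one independent hard problem behind each block. The following lemma supplies these problems.

**Lemma 5.** Let $M\ge1$ be an integer and $\nu\in(0,1]$. In every sufficiently large dimension there are random functions $h$ of the following two kinds. Here $\hat w$ is the output of any randomized method that makes fewer than $M$ calls to $\nabla h$.

(a) The function $h-\frac\nu2\|\cdot\|^2$ is convex and $1$-smooth, the minimizer of $h$ satisfies $\|w^*\|\le1$, and with probability at least $3/4$,

$$\|\hat w-w^*\|^2\ge\tfrac1{16}e^{-6(M-1)\sqrt\nu}.$$

(b) The gradient of $h$ is $\ell$-Lipschitz for an absolute constant $\ell$, we have $h(0)-\inf h\le12M$, and $\|\nabla h(\hat w)\|>\frac12$ with probability at least $3/4$.

*Proof.* Part (b) is the distributional lower bound of Carmon et al. (2020, Section 5), with the output counted as the last iterate.

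For (a) we use Nesterov's quadratic chain with flat regions, as in Woodworth and Srebro (2016). To allow unbounded queries, we make their width proportional to $\|w\|$. Garg et al. (2021) use a similar device.

*Construction.* Let $N=2M$, and let $v_1,\dots,v_N$ be a uniformly random orthonormal frame in $\mathbb R^n$. Define $q\in(0,1)$ by $q+1/q=2+9\nu$, so that $q\ge e^{-3\sqrt\nu}$. Put $e_j=v_j-v_{j+1}$ for $j<N$ and $e_N=\sqrt{1-q}\,v_N$. Let

$$h(w)=\frac1{16}(\langle v_1,w\rangle-\tau)^2+\frac1{16}\sum_{j=1}^N\big(|\langle e_j,w\rangle|-2\eta\|w\|\big)_+^2+\frac{9\nu}{16}\|w\|^2.$$

For $\eta=0$, the stationarity equations in the coordinates $w_j=\langle v_j,w\rangle$ are $(2+9\nu)w_j=w_{j-1}+w_{j+1}$, with $w_0=\tau$ and $w_{N+1}=qw_N$. The minimizer is then $w^\circ=\tau\sum_jq^jv_j$. Choose $\tau$ so that $\|w^\circ\|=\frac12$. Since

$$\sum_{j=M}^Nq^{2j}\ge\tfrac12q^{2(M-1)}\sum_{j=1}^Nq^{2j},$$

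the projection of $w^\circ$ on $V=\operatorname{span}(v_M,\dots,v_N)$ has norm at least $q^{M-1}/\sqrt8$.

*Regularity.* Let $0<\eta\le\nu/(4N)$. Each function $\frac12(|\langle e_j,w\rangle|-2\eta\|w\|)_+^2$ has a Lipschitz gradient. Almost everywhere its Hessian is either zero or

$$(\pm e_j-2\eta\bar w)(\pm e_j-2\eta\bar w)^\top-2\eta\sigma(\mathbf I-\bar w\bar w^\top),\qquad\bar w=w/\|w\|,\quad0\le\sigma\le\sqrt2.$$

It therefore lies between $-3\eta\mathbf I$ and $e_je_j^\top+10\eta\mathbf I$. Also, $v_1v_1^\top+\sum_je_je_j^\top\preceq4\mathbf I$. So the Hessian of $h-\frac\nu2\|\cdot\|^2$ has eigenvalues between $(\nu-3N\eta)/8\ge0$ and $(4+10N\eta+\nu)/8\le1$.

As $\eta\to0$, we have $\|w^*-w^\circ\|\le\|\nabla h(w^\circ)\|/\nu\to0$, uniformly in $n$ and in the frame. Fix $\eta$ so small that

$$\|w^*-w^\circ\|+2\eta\sqrt N\le q^{M-1}/10.$$

In particular, $\|w^*\|\le1$.

*Hiding the frame.* Pad the queries to $w^1,\dots,w^{M-1}$ and put $w^M=\hat w$. Let $h^{(t)}$ be $h$ without the summands $j\ge t$. It depends only on $v_1,\dots,v_t$.

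Consider the auxiliary run in which call $t$ is answered by $\nabla h^{(t)}$. There $w^t$ is determined by the method's random seed and $v_1,\dots,v_{t-1}$. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension $n-t+1$. Hence the conditional mean of $\langle v_j,w^t\rangle^2$ is at most $\|w^t\|^2/(n-M)$. By Markov's inequality and a union bound, the event

$$|\langle v_j,w^t\rangle|\le\eta\|w^t\|\quad\text{for all }t\le M,\ j\ge t$$

fails with probability at most $NM/(\eta^2(n-M))$. This is at most $\frac14$ for large $n$. On this event the omitted summands have zero gradient at $w^t$, so by induction the true run equals the auxiliary run.

*The error.* Assume that the event holds. If $\|\hat w\|\ge2$, then $\|\hat w-w^*\|\ge1$. Otherwise the projection of $\hat w$ on $V$ has norm at most $2\eta\sqrt N$, and

$$\|\hat w-w^*\|\ge\big(1/\sqrt8-1/10\big)q^{M-1}\ge q^{M-1}/4.\qquad\square$$

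*Proof of Theorem 4.* Take $x^0=0$. Below we choose integers $M_b\ge0$, and we put $\theta_b=c_bM_b/\sum_jc_jM_j$. Indices with $M_b=0$ are left out of the construction. If all $M_b$ vanish, the claimed bound is trivial.

Let $h_b$ be independent functions from Lemma 5 with $M=M_b$. Split the columns of $x$ into disjoint submatrices $x_{(b)}$ of sufficient width. With $u_b$ from Lemma 1, define

$$f(x)=\sum_b\varphi_b\big(x_{(b)}^\top u_b\big)+\frac\mu2\|x\|^2.$$

Here $\varphi_b$ is a rescaling of $h_b$, specified below, and $\mu=0$ outside the strongly convex regime. Since $s_bu_bu_b^\top\preceq\mathbf L$ and the column sets are disjoint, the sum over $b$ is $\chi(\mathbf L\otimes\mathbf I)$-smooth whenever each $\varphi_b$ is $\chi s_b$-smooth.

Let $\hat x$ be the output. Let $F_b$ be the event of Lemma 5 for $h_b$ and $\hat w=\hat x_{(b)}^\top u_b/r_b$, with the scale $r_b$ given below. In each regime we arrange that

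$$\text{error}(\hat x)\ge4\varepsilon\sum_b\theta_b\mathbf 1_{F_b}.\tag{4}$$

*Strongly convex regime.* Use Lemma 5(a) with $\nu_b=2\mu/s_b\le1$. Set $r_b^2=\theta_bR^2$ and

$$M_b=1+\Big\lfloor\frac{\ln(R^2/(64\varepsilon))}{6\sqrt{\nu_b}}\Big\rfloor,\qquad\varphi_b(w)=\frac{s_br_b^2}2h_b(w/r_b)-\frac\mu2\|w\|^2.$$

Each $\varphi_b$ is convex and $(s_b/2)$-smooth. So $f$ is $\mu$-strongly convex, and it has the required smoothness because $\frac12\mathbf L+\mu\mathbf I\preceq\mathbf L$. Its minimizer has $x^*_{(b)}=r_bu_b(w_b^*)^\top$, whence $\|x^*\|\le R$. On $F_b$, the submatrix $b$ contributes at least $\frac{r_b^2}{16}\cdot\frac{64\varepsilon}{R^2}=4\theta_b\varepsilon$ to the error.

*Convex regime.* Use the same $r_b$ and the same formula for $\varphi_b$, now with $\mu=0$ and

$$M_b=\big\lfloor R\sqrt{s_b/\varepsilon}/160\big\rfloor,\qquad\nu_b=(6M_b)^{-2}.$$

Then $\varphi_b$ is $s_b$-smooth and $(s_b\nu_b/2)$-strongly convex. The same formula for $x^*$ gives a minimizer. On $F_b$, the suboptimality of $\varphi_b$ is at least

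$$\frac{s_b\nu_b}4\cdot\frac{r_b^2}{16e}=\frac{\theta_bs_bR^2}{2304\,e\,M_b^2}\ge4\theta_b\varepsilon.$$

*Nonconvex regime.* Use Lemma 5(b) with

$$M_b=\Big\lfloor\frac{s_b\delta}{192\ell\varepsilon}\Big\rfloor,\qquad r_b=\frac{4\ell\sqrt{\theta_b\varepsilon}}{s_b},\qquad\varphi_b(w)=\frac{s_br_b^2}\ell h_b(w/r_b).$$

Then $\varphi_b$ is $s_b$-smooth, and $\varphi_b(0)-\inf\varphi_b\le192\ell\theta_b\varepsilon M_b/s_b\le\theta_b\delta$. On $F_b$, its squared gradient norm at the output exceeds $(s_br_b/(2\ell))^2=4\theta_b\varepsilon$.

*Counting reads.* The gradient of the $b$th summand with respect to $x_{(b)}$ is $u_b(\nabla\varphi_b)^\top$, which vanishes on blocks $1,\dots,b-1$. Every read of a later block is preceded by a read of block $b$ at the same point. Treating the other functions $h_j$ as internal randomness, we can therefore simulate the run with $N_b$ calls to $\nabla h_b$.

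Stop the simulation, with output $0$, just before it would make call number $M_b$. Lemma 5 applied to the stopped method gives

$$\Pr(F_b)+\Pr(N_b\ge M_b)\ge\tfrac34.$$

By (4) and the accuracy of the algorithm, $\sum_b\theta_b\Pr(F_b)\le\frac14$. Hence $\sum_b\theta_b\Pr(N_b\ge M_b)\ge\frac12$, and

$$\mathbb E\sum_bc_bN_b\ge\sum_bc_bM_b\Pr(N_b\ge M_b)\ge\frac12\sum_bc_bM_b.$$

This holds on average over $f$, and so for some $f$. Substituting the three choices of $M_b$ gives the stated bounds, with $a=1/(384\ell)$. $\square$

### A.6 Proof of Proposition 1

The argument is a block version of ridge leverage score sampling (Alaoui and Mahoney, 2015). We use the matrix Chernoff bound of Tropp (2012): if independent positive semidefinite $d\times d$ matrices have norm at most $1/\gamma$ and their means sum to $\mathbf I$, then their sum is $\succeq\frac12\mathbf I$ with probability at least $1-de^{-\gamma/8}$. Take $\gamma=8\ln(4d)$.

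For a set $S$ of blocks, define $s(S)$ as in Definition 2, with $g$ required to vanish on $S$. Let $\mathbf G_b$ be the $b$th block of rows of $\mathbf G$. Put $\mathbf H_b=\mathbf G_b^\top\mathbf G_b$, so that $\|\mathbf H_b\|=L_b$ and $\mathbf H=\sum_b\mathbf H_b=\mathbf G^\top\mathbf G$.

Fix $t>0$. Include each block $b$ in $S$ independently with probability $\pi_b=\min\{1,\gamma L_b/t\}$. We claim that, with probability at least $\frac34$,

$$t\mathbf I+\sum_{b\in S}\mathbf H_b/\pi_b\succeq\tfrac12(t\mathbf I+\mathbf H).$$

Indeed, after conjugation by $(t\mathbf I+\mathbf H)^{-1/2}$, the random terms have norm at most $1/\gamma$. The deterministic terms can be split into pieces that small, so the Chernoff bound applies.

If $\mathbf G\xi$ vanishes on $S$, the displayed inequality gives $\|\mathbf G\xi\|^2\le t\|\xi\|^2$. By Markov's inequality, $S$ costs at most $2\sum_bc_b\pi_b$ with probability at least $\frac12$. So some $S$ satisfies both this cost bound and $s(S)\le t$.

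Let $S_k$ be such a set for $t_k=4^{-k}L$, where $k\ge1$, and let $S_0=\emptyset$. For large $k$, the set $S_k$ contains every block. List the blocks of $S_1,S_2,\dots$ in turn, skipping repetitions. A block $b$ first listed with $S_k$ is preceded by all of $S_{k-1}$, so $s_b\le4t_k$. Therefore

$$\Gamma_{1/2}\le4\sum_bc_b\sum_{k\ge1}\min\Big\{\sqrt{t_k},\frac{\gamma L_b}{\sqrt{t_k}}\Big\}\le16\sqrt\gamma\sum_bc_b\sqrt{L_b}.$$

The last step sums two geometric series, each at most $2\sqrt{\gamma L_b}$. $\square$

### A.7 Proof of Theorem 5

**Grouping the blocks.** Let $\bar c_b=c_1+\dots+c_b$ and fix $r\ge2$. Put two blocks in the same group if their values $\bar c_b$ lie in the same interval $[r^jc_1,r^{j+1}c_1)$. This gives $K\le1+\log_r(1/c_1)$ consecutive nonempty groups. For group $k$, let $\lambda_k$ be $s_b$ at its first block, and let $\kappa_k$ be $\bar c_b$ at its last block. Write $\xi_{[k]}$ for the part of $\xi$ in group $k$. Then

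$$\|\mathbf G\xi\|^2\le K\sum_k\lambda_k\|\xi_{[k]}\|^2,\qquad\sum_k\kappa_k\lambda_k^\alpha\le2r\Gamma_\alpha.\tag{5}$$

The first bound follows from (2) and the Cauchy–Schwarz inequality. For the second, $\Gamma_\alpha$ is the integral over $(0,1]$ of the nonincreasing function equal to $s_b^\alpha$ on $(\bar c_{b-1},\bar c_b]$. If group $k$ has exponent $j$, this function is at least $\lambda_k^\alpha$ on $(r^jc_1/2,r^jc_1]$. These intervals are disjoint and have length at least $\kappa_k/(2r)$.

**Nonconvex regime.** Let $\theta=\varepsilon/\Gamma'$. At the current point $x$, write $\xi=\mathbf G^{-1}\nabla f(x)$, and let $\xi_{\le b}$ be $\xi$ with the blocks after $b$ set to zero. This vector is known at depth $b$.

Read blocks $b=1,2,\dots$ until $\|\xi_{\le b}\|^2>\theta\bar c_b$. Then replace $x$ by $x-\mathbf G^{-\top}\xi_{\le b}$ and start again. If there is no such $b$, output $x$. The update is the step of Qu et al. (2016), and it changes only the first $b$ blocks.

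By (3), a step of cost $\bar c_b$ decreases $f$ by more than $\theta\bar c_b/2$. So the total cost is at most $2\delta/\theta+1$.

At the output, $\|\xi_{\le b}\|^2\le\theta\bar c_b$ for every $b$. With $r=2$, the bounds (5) give

$$\|\nabla f(x)\|^2\le4\log_2(2/c_1)\,\theta\,\Gamma_1.$$

Next, $\|\xi_{\le b}\|^2$ is the squared norm of the first $b$ gradient blocks with respect to the inverse of the corresponding leading submatrix of $\mathbf L$. Since $\mathbf L\preceq L_{\mathbf P}\mathbf P$, it is at least $\sum_{j\le b}\|\nabla_jf(x)\|^2/(L_{\mathbf P}p_j)$. With $p_{B+1}=0$, we get

$$\|\nabla f(x)\|^2\le L_{\mathbf P}\sum_b(p_b-p_{b+1})\|\xi_{\le b}\|^2\le\theta\,c(\mathbf P).$$

Together, these bounds give $\|\nabla f(x)\|^2\le\varepsilon$.

**A recursion for the convex regimes.** We combine the two-block step of Kovalev et al. (2022) with accumulated regularization (Allen-Zhu, 2018; Lan et al., 2023). A *$j$-call* evaluates the gradient on the first $j$ groups.

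**Lemma 6.** Let $\Phi$ be a convex function of $k$ groups. Suppose that its smoothness matrix is diagonal and equal to $\beta_j\mathbf I$ on group $j$, where $\beta_1\ge\dots\ge\beta_k>0$. Put $\gamma=3600$. There are deterministic routines which, given $y$, do the following.

- Routine $\mathsf A_k$ finds $\tilde y$ and $x^+$ such that (1) holds with $g=\nabla\Phi(\tilde y)$ and $\beta=\beta_k$. For each $j\le k$, the number of $j$-calls is at most $\gamma^{k-1}\sqrt{\beta_j/\beta_k}$.
- If $\Phi$ is $\sigma$-strongly convex with minimizer $y^*$, routine $\mathsf B_k$ finds $\tilde y$ with $\|\nabla\Phi(\tilde y)\|\le\frac\sigma2\|y-y^*\|$. For each $j\le k$, the number of $j$-calls is at most $\frac12\gamma^k\sqrt{\beta_j/\sigma}$.

Both routines are freezing, follow a schedule fixed in advance, and end with a $k$-call at $\tilde y$.

*Proof.* Routine $\mathsf A_1$ is a gradient step from $\tilde y=y$ with stepsize $1/\beta_1$.

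*From $\mathsf B_{k-1}$ to $\mathsf A_k$.* Write $y=(y',y'')$, where $y''$ is group $k$. Starting from $y'$, apply $\mathsf B_{k-1}$ to

$$\Psi(v)=\Phi(v,y'')+\tfrac{\beta_k}2\|v-y'\|^2.$$

This function is $\beta_k$-strongly convex and has smoothness weights $2\beta_j$. So the number of $j$-calls is at most $\frac12\gamma^{k-1}\sqrt{2\beta_j/\beta_k}$, which is within the claimed bound.

Let $v$ be the result and $v^*$ the minimizer of $\Psi$. Strong convexity gives $\|v-v^*\|\le\frac12\|y'-v^*\|$. Hence $\|v-y'\|\ge\frac12\|y'-v^*\|$, and so $\|\nabla\Psi(v)\|\le\beta_k\|v-y'\|$.

Make one $k$-call at $\tilde y=(v,y'')$, obtaining $g=(g',g'')$. Squaring the last inequality gives $\langle g,y-\tilde y\rangle\ge\|g'\|^2/(2\beta_k)$. The point $x^+=(v,y''-g''/\beta_k)$ satisfies $\Phi(\tilde y)\ge\Phi(x^+)+\|g''\|^2/(2\beta_k)$. Substituting both bounds into

$$\Phi(u)\ge\Phi(\tilde y)+\langle g,y-\tilde y\rangle+\langle g,u-y\rangle$$

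gives (1).

*From $\mathsf A_k$ to $\mathsf B_k$.* Note that $\sigma\le\beta_k$. Let $\sigma_i=4^i\sigma$, and let $m\ge1$ be minimal with $\sigma_m\ge\beta_k$. Then $\sigma_m\le4\beta_k$.

Start from $\Phi_0=\Phi$ and $v_0=y$. For $i=0,\dots,m-1$, run the scheme of Lemma 4 on $\Phi_i$ from $v_i$, using $\mathsf A_k$ as the step, for $\lceil895\sqrt{\beta_k/\sigma_i}\rceil$ iterations. Call the result $v_{i+1}$, and put

$$\Phi_{i+1}=\Phi_i+\tfrac{3\sigma_i}2\|\cdot-v_{i+1}\|^2.$$

Each $\Phi_i$ is $\sigma_i$-strongly convex and has smoothness weights $5\beta_j$, which are the weights passed to $\mathsf A_k$.

Let $v_i^*$ be the minimizer of $\Phi_i$, and let $D_i=\|v_i-v_i^*\|$. Lemma 4 with $\beta=5\beta_k$ and strong convexity give $\|v_{i+1}-v_i^*\|\le D_i/200$. Adding the inequalities $\Phi_{i+1}(v_{i+1}^*)\le\Phi_{i+1}(v_i^*)$ and $\Phi_i(v_i^*)\le\Phi_i(v_{i+1}^*)$ gives $D_{i+1}\le\|v_{i+1}-v_i^*\|$. Thus

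$$D_i\le200^{-i}D_0,\qquad\|v_{i+1}-v_i\|\le2D_i.$$

Finally, apply $\mathsf A_k$ to $\Phi_m$ at $v_m$, obtaining $\tilde y$ and $g=\nabla\Phi_m(\tilde y)$. Inequality (1) at $u=v_m^*$ gives $\|g\|\le10\beta_kD_m\le10\sigma_mD_m$. So $\|\tilde y-v_m^*\|\le10D_m$, and backward induction on $i$ gives $\|\tilde y-v_i\|\le11\cdot200^{-i}D_0$. Consequently,

$$\|\nabla\Phi(\tilde y)\|\le\|g\|+\sum_{i=1}^m3\sigma_{i-1}\|\tilde y-v_i\|\le\sigma D_0\Big(\frac{10}{50}+\frac{33}4\cdot\frac1{49}\Big)\le\frac{\sigma D_0}2.$$

The number of uses of $\mathsf A_k$ is at most

$$1+896\sqrt{\beta_k/\sigma}\sum_{i\ge0}2^{-i}\le\frac\gamma2\sqrt{\beta_k/\sigma},$$

which gives the claimed counts.

The remaining properties follow by induction. Routine $\mathsf A_k$ adds one call at the last query point of $\mathsf B_{k-1}$, and $\mathsf B_k$ concatenates a predetermined number of runs of $\mathsf A_k$. $\square$

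**Convex and strongly convex regimes.** Take $r=\exp\sqrt{\ln(e/c_1)}$, so that $K\le1+\sqrt{\ln(e/c_1)}$. Fix $\eta>0$. Let $\mathbf W$ be the diagonal matrix with $\beta_k=K\lambda_k+\eta$ on group $k$, and define

$$\mathbf M=\mathbf G^{-\top}\mathbf W^{1/2},\qquad\Phi(v)=f(x^0+\mathbf Mv).$$

Since $\mathbf M^\top\mathbf L\mathbf M=\mathbf W$, the function $\Phi$ is $\mathbf W$-smooth. By (5), $\mathbf G^\top\mathbf G\preceq\mathbf W$, and hence $\mathbf M^\top\mathbf M\succeq\mathbf I$. So $\Phi$ has a minimizer of norm at most $\|x^0-x^*\|$. Because $\mathbf M$ is upper triangular, a $k$-call to $\Phi$ costs $\kappa_k$, and a freezing method for $\Phi$ is freezing for $f$.

Run the scheme of Lemma 4 from $0$, with step $\mathsf A_K$, for $\lceil\sqrt{2\beta_K/\eta}\rceil\le3\sqrt{\beta_K/\eta}$ iterations. The result has suboptimality at most $\eta\|x^0-x^*\|^2$. By Lemma 6 and (5), the cost is at most

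$$3\gamma^{K-1}\sum_k\kappa_k\sqrt{\beta_k/\eta}\le3\gamma^{K-1}\Big(2r\sqrt K\,\frac{\Gamma_{1/2}}{\sqrt\eta}+K\Big).$$

Taking $\eta=\varepsilon/R^2$ proves the convex bound. In the strongly convex regime, take $\eta=\mu/8$. Each run then divides the squared distance to $x^*$ by at least four. Restarting, and using $\Gamma_{1/2}\ge\sqrt\mu$, completes the proof. $\square$

## Appendix B: Discussion about tightness and the size of the improvement

### B.1 The probabilities in Lemma 3 are exactly optimal

Consider any matrices $\mathbf D_j,\mathbf C_j$ that vanish on $\mathcal T_{j+1}$, and any random depth with $p_b=\Pr(i\ge b)$. Let $f$ be a quadratic with Hessian $\mathbf L$, and choose $y$ with $\nabla f(y)=\sqrt{s_b}\,u_b$. Then $f(y)-\min f\le\frac12$.

When $i<b$, we have $x^+=y$ and $g=0$. So the expected decrease of $f$ is at most $p_b/2$, and property (a) forces $p_b\ge s_b/L$. Under property (b), unbiasedness gives $\mathbb E\|g\|^2\ge s_b/p_b$, which forces $p_b\ge\sqrt{s_b/L}$.

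### B.2 An unbounded gap with two blocks

Let $c_1=c\le\frac12$, $c_2=1-c$, and

$$\mathbf L=\begin{pmatrix}1&1\\1&1+c^2\end{pmatrix}\otimes\mathbf I_n.$$

Then $2\le s_1\le\frac94$ and $s_2=c^2$, so $\Gamma_1\le3c$ and $\Gamma_{1/2}\le3c$. In contrast, $L_{\mathbf P}p_b\ge L_b\ge1$. Hence $c(\mathbf P)$, $\sum_bc_bL_b$ and $\sum_bc_b\sqrt{L_b}$ are all at least $1$, in either order.

The bound of Tu et al. (2017, Theorem 3.4) also falls short here. Take any distribution of nonempty block sets $S$. Let $\mathbf H_S$ be the inverse of the corresponding principal submatrix of $\mathbf L$, padded with zeros, and let $\bar{\mathbf H}=\mathbb E\mathbf H_S\succ0$. For $\mu$-strongly convex functions, their iteration bound is proportional to

$$\sqrt{\frac{\nu}{\mu\lambda_{\min}(\bar{\mathbf H})}},\qquad\nu=\lambda_{\max}\Big(\mathbb E\big[(\bar{\mathbf H}^{-1/2}\mathbf H_S\bar{\mathbf H}^{-1/2})^2\big]\Big).$$

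Since $\mathbf H_S\preceq\mathbf L^{-1}$, we have $\lambda_{\min}(\bar{\mathbf H})\le\frac12$. Put $p=\Pr(2\in S)$. For a nonzero $v$ supported on block 2, the variable $v^\top\mathbf H_Sv/v^\top\bar{\mathbf H}v$ has mean one, vanishes unless $2\in S$, and has second moment at most $\nu$. So $\nu\ge1/p$.

An iteration has expected cost at least $\max\{c,p/2\}\ge\sqrt{cp/2}$. Apart from the common logarithm, their cost bound is therefore at least of order $\sqrt{c/\mu}$, whereas that of SPT is $O(c/\sqrt\mu)$.

### B.3 A gap with equal costs

Let $c_b=1/B$ and $\mathbf L=(\mathbf 1\mathbf 1^\top+\eta\mathbf I_B)\otimes\mathbf I_n$ with $\eta=1/B$. Then $s_1=B+\eta$, and

$$s_{b+1}=\eta\,\frac{B+\eta}{b+\eta}\le\frac1b\qquad(1\le b<B).$$

Hence $\Gamma_1\le2$ and $\Gamma_{1/2}\le3/\sqrt B$. On the other hand, $L_{\mathbf P}\ge\sum_b1/p_b$, so $c(\mathbf P)\ge B$ for every $\mathbf P$ by the Cauchy–Schwarz inequality. Also, $\sum_bc_b\sqrt{L_b}\ge1$. SPT thus gains a factor of order $B$ over the nonconvex bound for RPT, and a factor of order $\sqrt B$ over the bound for accelerated coordinate descent.
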